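\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{setting}[theorem]{Setting}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathsf d}
\newcommand{\wo}{\mathrm{wo}}
\newcommand{\iid}{\mathrm{wr}}
\newcommand{\ib}{\mathrm{ib}}
\DeclareMathOperator{\tr}{tr}

\title{SGD Without Replacement Is the Jackknife\\ of SGD With Replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article determines how the expected trajectory of Stochastic Gradient Descent (SGD) changes when the data are reshuffled instead of sampled independently. Beneventano (2023) described the change as a step on a regularizer, for one epoch in which the parameters barely move and with third-derivative terms discarded. We remove these restrictions and prove non-asymptotic error bounds. The loss may be non-convex, the learning rate may be comparable to the inverse of the Hessian, and training may last many epochs.

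Our first result gives the regularizer along stable trajectories of gradient descent, with no assumption on the size of the full gradient. Our second result holds to all orders: on $n$ data points, SGD without replacement agrees in expectation with the $r$-th order jackknife of SGD with replacement up to $O(n^{-r-1})$, and this rate is optimal.

The regularizer has two terms, of which the known weighted trace of the gradient covariance is the first. Over long epochs at a nondegenerate minimum, the two combine into Takeuchi's information criterion. When the gradient covariance is proportional to the Hessian, the second term can cancel the first or reverse its sign.
\end{abstract}

\section{Introduction}

\subsection{The Problem and the Background}

Let $L(\theta)=\frac1n\sum_{z\in D}L(\theta,z)$ be the loss on a dataset of $n=kb$ points. Mini-batch SGD with learning rate $\eta$ and batch size $b$ performs the updates
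\begin{equation}\label{eq:sgd}
\theta_{t+1}=\theta_t-\frac{\eta}{b}\sum_{z\in B_t}\nabla L(\theta_t,z),\qquad t=0,\dots,T-1 .
\end{equation}
SGD with replacement draws the data independently. SGD without replacement cuts a fresh random permutation of $D$ into $k$ batches at every epoch. We ask what this difference does to the expected trajectory.

Put $c=\eta k$. For small $c$, an epoch of reshuffling adds a step on the trace of the gradient covariance \cite{roberts,smith}. Beneventano \cite[Theorems 2 and 3]{ben} allowed $c\nabla^2L$ to be large and obtained a weighted trace, with weights that depend on the Hessian. That analysis treats one epoch, assumes $c\|\nabla L\|\ll1$, freezes the Hessians at the starting point, and estimates the remainder heuristically. We improve it in three ways.

\begin{itemize}
\item \textbf{Whole trajectories.} The parameters may travel any distance, over many epochs. We assume stability of the dynamics in place of a small gradient.
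\item \textbf{The complete regularizer.} The third derivative contributes at the same order in $1/n$ as the weighted trace. We compute this contribution and bound what remains.
\item \textbf{Every order.} We describe the effect of reshuffling to any power of $1/n$, for smooth functions of the parameters, at a fixed learning rate.
\end{itemize}

\subsection{Informal Overview of the Results}

\begin{theorem}[Informal version of Theorems \ref{thm:reg} and \ref{thm:jack}]
Suppose that the loss is smooth and the dynamics are stable.
\begin{enumerate}
\item To leading order and in expectation, SGD without replacement differs from SGD with replacement by a step of size $\eta/n$, at each time $t$, on
\[
R_t(\theta)=\frac1n\sum_{z\in D}\big\langle\nabla L(\theta,z)-\nabla L(\theta),\,u_t(z)\big\rangle-\frac12\tr\big(V_t\nabla^2L(\theta)\big).
\]
The vector $u_t(z)$ is the influence of $z$ on the parameters since the last reshuffle. The matrix $V_t$ is the covariance of the influences, summed over epochs.
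\item Let $\theta^{[j]}$ be SGD with replacement, run with $j$ random points withheld in each epoch. For smooth $f$, the expectation of $f(\theta_T)$ without replacement is
\[
n\,\E f(\theta_T^{[0]})-(n-1)\,\E f(\theta_T^{[1]})+O(n^{-2}).
\]
Withholding up to $r$ points lowers the error to $O(n^{-r-1})$.
\end{enumerate}
\end{theorem}

The second formula is Quenouille's jackknife \cite{quen}. To see why it appears, note that an epoch with replacement is an epoch without replacement on a bootstrap resample of $D$. Resampling perturbs the loss by about $n^{-1/2}$. Training responds nonlinearly to this perturbation, which creates a bias of order $1/n$. Reshuffling removes that bias, and so does the jackknife.

\subsection{What Is Being Regularized}

The two terms of $R_t$ compete. For short epochs the first one dominates, and we recover \cite{smith}. For long epochs at a nondegenerate minimum they combine into the penalty $\frac1{2n}\tr\big((\nabla^2L)^{-1}\Sigma\big)$, where $\Sigma$ is the gradient covariance. Reshuffling then penalizes noise \emph{relative to curvature}. In particular, proportionality between $\Sigma$ and the Hessian does not imply that reshuffling flattens the loss faster than independent sampling does.

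\subsection{Outline of the Article}

We review earlier work in \S\ref{sec:problem} and state the main theorems in \S\ref{sec:main}. Their consequences at stationary points are in \S\ref{sec:reg} and \S\ref{sec:hess}. The exact identity behind the proofs is in \S\ref{sec:nature}, and \S\ref{sec:end} discusses limitations. The proofs are in the appendices.

\section{The Problem}\label{sec:problem}

\subsection{Previous Work}

\paragraph{Small learning rates.}
The results of \cite{roberts,smith} expand the dynamics in powers of the learning rate. Tenka \cite{tenka} developed a general perturbative analysis of SGD at small learning rates and related overfitting to information criteria. The bias of reshuffling was computed for decaying steps in \cite{gop}. For constant steps of order at most $1/n$ on quasi-strongly monotone problems, it was expanded in \cite{evv}.

\paragraph{Quadratic losses.}
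Larger steps have been analyzed when the Hessians are constant. Lok, Sonthalia and Rebrova \cite{lok} describe the error dynamics for least squares. X.~Liu \cite{xliu} decomposes the expected product of the update matrices by cycle type, represents the pairing terms by a Gaussian integral, and compares the two samplings for steps up to order $n^{-1/2}$. These arguments use that an epoch is an affine map. For nonlinear dynamics with large $c\nabla^2L$, the closest description of the bias known to us is that of \cite{ben}.

\paragraph{Rates and independent noise.}
Recent convergence bounds for reshuffling \cite{chen,jli,zliu} control the optimization error, but do not give the direction in which the two algorithms differ. For independent noise, the drift caused by the third derivative is well known \cite{blanc,damian,lwa}. It is the term $\Gamma_t$ below.

\subsection{The Challenge}

For a function of a fixed number of samples, the jackknife formula is classical polynomial extrapolation \cite{quen,sgo}. Here the output depends on at least $n$ samples, and the two sampling laws are nearly singular with respect to each other. Comparisons in this range are known for functions with product structure \cite{bobkov,hnw}, and between exchangeable and Gaussian vectors \cite{chat}. We need one for general functions and to all orders.

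We obtain it by combining the Hoeffding decomposition \cite{hoef} with an exchangeable-pair argument in the sense of Stein \cite{stein}. Exchanging two entries of the permutation is also the basis of the first-order coupling in \cite{njn}.

\section{Implicit Bias of SGD Without Replacement}\label{sec:main}

\subsection{Notations and Setting}

The parameters lie in $\R^d$, and tensors carry the operator norm. We write $\E_z$ for the average over $D$, and
\[
g_z=\nabla L(\cdot,z)-\nabla L,\qquad \Sigma=\E_z\,g_zg_z^\top .
\]
Step $t$ belongs to epoch $e(t)$. The last epoch may be incomplete. We compare four versions of \eqref{eq:sgd}, all started at the same $\theta_0$:
\begin{itemize}
\item $\theta^\wo$ reshuffles at every epoch. For $T\le k$ this is also Shuffle Once.
\item $\theta^\iid$ draws all $Tb$ points independently and uniformly.
\item $\theta^\ib$ uses independent batches, each a uniform subset of $b$ distinct points.
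\item $\bar\theta$ is full-batch gradient descent (GD).
\end{itemize}
Set $J_t=I-\eta\nabla^2L(\bar\theta_t)$ and $P_{s,t}=J_{t-1}\cdots J_s$, with $P_{t,t}=I$. We observe the parameters through a function $f:\R^d\to\R$, such as a coordinate or a test loss.

\begin{setting}\label{set}
Fix an integer $q\ge3$ with $n\ge4q$, a constant $K\ge1$, a time scale $\tau\ge\eta$, a length $\varrho>0$ and a noise level $\sigma>0$. Define
\[
\gamma=\sigma\tau,\qquad h=\frac{\eta}{b\tau},\qquad \varepsilon=(1+\gamma)^2\Big(\frac1n+h\Big).
\]
On an open set $\Omega$, each $L(\cdot,z)$ is $C^q$, the function $f$ is $C^{q-1}$, and
\begin{equation}\label{eq:smooth}
\begin{gathered}
\|\nabla^j(L(\cdot,z)-L)\|\le\sigma\varrho^{2-j},\qquad \|\nabla^jf\|\le\varrho^{-j}\qquad(1\le j<q),\\
\|\nabla^jL(\cdot,z)\|\le\tau^{-1}\varrho^{2-j}\qquad(3\le j\le q).
\end{gathered}
\end{equation}
In addition, \emph{one} of the following holds.
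\begin{description}
\item[(G) GD is stable.] The set $\Omega$ is the union of the open balls of radius $\varrho$ around $\bar\theta_0,\dots,\bar\theta_T$, and
\[
\|P_{s,t}\|\le Ke^{-\eta(t-s)/\tau}\quad(s\le t\le T),\qquad \varepsilon\log(2MdTb)\le c_0 .
\]
Here $c_0>0$ is a small constant depending only on $K$ and $q$. The number $M\ge1$ bounds $|f(\theta_T)-f(\bar\theta_T)|$ over the finitely many runs in which each summand of \eqref{eq:sgd} is a per-example gradient or the full gradient.
\item[(B) Every batch is stable.] The set $\Omega$ is convex, contains $\theta_0$, and is mapped into itself by every $\theta\mapsto\theta-\eta\nabla L(\theta,z)$. On $\Omega$ we have $\|I-\eta\nabla^2L(\cdot,z)\|\le a$, where $a^t\le Ke^{-\eta t/\tau}$ for $t\le T$.
\end{description}
\end{setting}

Throughout, $C$ and the constants in $O(\cdot)$ depend only on $K$ and $q$. No bound is placed on $\nabla L$. If the derivatives of the losses in \eqref{eq:smooth} are bounded by $\Lambda\ge1$ and $\tau\ge1$, one may take $\varrho=1/(\Lambda\tau)$ and $\sigma=\Lambda^2\tau$. The setting covers the following cases.

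\paragraph{One epoch.}
Suppose $T\le k$ and the Hessian eigenvalues along GD lie in $[-\alpha/c,\,2/\eta+\alpha/c]$, which is the range in \cite{ben}. The stability bound in (G) then holds with $\tau=c$ and $K=e^{1+\alpha}$. In this case $h=1/n$ and $\varepsilon=2(1+\sigma c)^2/n$.

\paragraph{Many epochs on a non-convex loss.}
If GD converges to a minimum with Hessian spectrum in $(0,2/\eta)$, then $K$ and $\tau$ can be chosen independently of $T$. For bounded $f$, (G) allows a number of steps exponential in $1/\varepsilon$.

\paragraph{Large noise.}
Condition (B) does not require $\varepsilon$ to be small. For example, it holds for $\ell_2$-regularized logistic regression with $b=1$, for all $T$, at any learning rate that makes the per-example updates contractions. SGD need not be close to GD in this case.

\subsection{The Regularizer Along a Trajectory}

For each epoch $e$ and point $z$, define the influence $u^e_t(z)$ and the matrix $\Gamma_t$ by
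\[
u^e_{t+1}(z)=J_tu^e_t(z)+\eta\,\mathbf 1_{\{e(t)=e\}}\,g_z(\bar\theta_t),\qquad
\Gamma_{t+1}=J_t\Gamma_tJ_t+\frac{\eta^2}{b}\Sigma(\bar\theta_t),
\]
both starting from zero. Given a number $\chi$, which will select the algorithm we compare with, put
\begin{align}
V_t&=\sum_e\E_z\big[u^e_t(z)u^e_t(z)^\top\big]-\chi\,\Gamma_t,\notag\\
R_t(\theta)&=\E_z\big\langle g_z(\theta),u^{e(t)}_t(z)\big\rangle-\tfrac12\tr\big(V_t\nabla^2L(\theta)\big),\label{eq:R}\\
\Delta_{t+1}&=J_t\Delta_t-\frac{\eta}{n}\nabla R_t(\bar\theta_t),\qquad\Delta_0=0.\notag
\end{align}
Thus $\Delta_T$ is the first-order displacement of GD when $R_t/n$ is added to the loss at step $t$.

\begin{theorem}[The regularizer]\label{thm:reg}
Assume Setting \ref{set} with $q=5$. Let $(\theta',\chi)$ be one of $(\theta^\iid,0)$, $(\theta^\ib,b)$ and $(\bar\theta,n)$. Then
\[
\E f(\theta^\wo_T)-\E f(\theta'_T)=\big\langle\nabla f(\bar\theta_T),\Delta_T\big\rangle-\frac1{2n}\tr\big(V_T\nabla^2f(\bar\theta_T)\big)+\mathcal E .
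\]
In the first two cases $|\mathcal E|\le C\varepsilon\gamma^2/n$. In the third, $|\mathcal E|\le C\varepsilon\gamma^2(1/n+h)$.
\end{theorem}

Linear functions $f$ show that the mean iterates differ by $\Delta_T$ up to this error. For one epoch, the displayed terms are $O(\gamma^2/n)$ and the error is $O(\gamma^2(1+\gamma)^2/n^2)$, however large $c\nabla L$ is.

\subsection{All Orders}

Let $\theta^{[j]}$ be the following algorithm. At each epoch it withholds a fresh uniform set of $j$ points, and samples independently and uniformly from the other $n-j$. In particular $\theta^{[0]}=\theta^\iid$.

\begin{theorem}[The jackknife]\label{thm:jack}
Let $r\ge0$ and assume Setting \ref{set} with $q=2r+3$. Then
\[
\Bigg|\E f(\theta^\wo_T)-\sum_{j=0}^r\frac{(-1)^j(n-j)^r}{j!\,(r-j)!}\,\E f(\theta_T^{[j]})\Bigg|
\le C\,\frac{\gamma^2}{n}\bigg(\frac{(1+\gamma)^2}{n}\bigg)^{r}.
\]
The bound is optimal up to the constant for every $r$ and every $\gamma\ge1$. There are examples with $K=e$ and $n\to\infty$ in which the left side is asymptotic to $(\gamma^2/2n)^{r+1}/(r+1)!$.
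\end{theorem}

The bound contains neither $h$, $d$ nor $T$. It therefore tends to zero at the stated rate even when the learning rate and the batch size are held fixed under (B).

\section{Implicit Regularization}\label{sec:reg}

In this section and the next, $\theta_0$ is a stationary point and all derivatives are evaluated there. We use an orthonormal eigenbasis $v_i$ of $H=\nabla^2L(\theta_0)$, with eigenvalues $\lambda_i$. Put $a_i=1-\eta\lambda_i$ and $\phi_t(\lambda)=\eta\sum_{0\le l<t}(1-\eta\lambda)^l$.

\subsection{The Weighted Trace and the Second Term}

\begin{proposition}[One epoch]\label{prop:stat}
For $t\le k$ we have $V_t=\phi_t(H)\Sigma\phi_t(H)-\chi\Gamma_t$, and
\begin{equation}\label{eq:stat}
\langle v_i,\Delta_k\rangle=-\frac{\eta}{b}\sum_jS_{ij}\,\partial_{v_i}\Sigma_{jj}
+\frac{\eta}{2n}\sum_{t<k}a_i^{k-1-t}\tr\big(V_t\,\partial_{v_i}\nabla^2L\big),
\end{equation}
where
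\[
S_{ij}=\frac1{2k}\sum_{t<k}a_i^{k-1-t}\phi_t(\lambda_j)
=\frac{\eta^2}{2c}\sum_{p=0}^{k-2}(-\eta\lambda_i)^p\sum_{l=p+2}^k\binom kl(-\eta\lambda_j)^{l-p-2}.
\]
If $\lambda_i,\lambda_j\in[0,2/\eta]$, then $|S_{ij}|\le c/4$.
\end{proposition}

The weights $S_{ij}$ are those derived in the appendix of \cite{ben}. So the first term of \eqref{eq:stat} is the step found there, with $b$ in place of $b-1$. For small $c\lambda_i$ and $c\lambda_j$ the weights approach $\eta(k-1)/4$, in agreement with \cite{smith}. The second term vanishes when $\nabla^3L=0$. Otherwise it is in general of the same order in $1/n$.

\subsection{Long Epochs}

\begin{proposition}[Takeuchi's penalty]\label{prop:tic}
Suppose that \eqref{eq:smooth} holds at $\theta_0$ and that $\|I-\eta H\|\le e^{-\eta/\tau}$. Take $\chi=0$, and let $T$ be a positive multiple of $k$. Then
\[
\Big\|\Delta_T+\frac1{2n}H^{-1}\nabla\tr\big((\nabla^2L)^{-1}\Sigma\big)\Big\|\le C\varrho\,\frac{\gamma^2}{n}\,e^{-c/(2\tau)} .
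\]
\end{proposition}

For $c\gg\tau$, the shift $\Delta_T$ is therefore the first-order displacement of the minimizer under the penalty $\frac1{2n}\tr((\nabla^2L)^{-1}\Sigma)$, whatever the learning rate and the batch size. This penalty is half of the correction in Takeuchi's criterion \cite{tak}. Kosmidis and Lunardon \cite{kos} add the same penalty explicitly to reduce the bias of M-estimators. The first term of \eqref{eq:R} supplies the derivative of $\Sigma$, and the second supplies the derivative of the inverse Hessian.

\section{Shaping the Hessian}\label{sec:hess}

\subsection{Covariance Proportional to the Hessian}

When $\Sigma$ is proportional to the Hessian, the weighted trace alone suggests that reshuffling penalizes sharpness \cite{ben}. The second term changes this prediction.

\begin{proposition}[Flat directions]\label{prop:fisher}
Let $Hv=0$. Suppose that $\Sigma=sH$ and $\partial_v\Sigma=s\,\partial_v\nabla^2L$ at $\theta_0$, for some $s>0$. Then, writing $a=1-\eta\lambda$,
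\[
\langle v,\Delta_k\rangle=-\frac{s\eta}{2n}\tr\big(w(H)\,\partial_v\nabla^2L\big),\qquad
w(\lambda)=\sum_{t<k}\Big[a^t\phi_t(\lambda)+\frac{\chi}{b}\,\eta^2\lambda\sum_{l<t}a^{2l}\Big].
\]
For $\chi=0$ and $0<\eta\lambda<2$, we have $w(\lambda)=\dfrac{(1-a^k)(a-a^k)}{\lambda(1-a^2)}$.
\end{proposition}

Let $0<\eta\lambda<2$ and $k\ge2$. The weighted trace alone gives the positive weight $\sum_{t<k}\phi_t(\lambda)$, which grows like $k/\lambda$. Against $\theta^\iid$, the true weight is bounded in $k$, and it is negative when $\eta\lambda>1$. Against $\theta^\ib$, it grows like $k\eta/(2-\eta\lambda)$. In both comparisons, the two terms cancel to leading order when $\eta\lambda\ll1\ll c\lambda$.

\subsection{An Exact Example}

Take the two-parameter network used for the plots of \cite{ben}, with $\theta=(\vartheta_1,\vartheta_2)$ and $L(\theta,z)=\frac12(\vartheta_1\vartheta_2-1-z)^2$. Let the labels $z$ be symmetric about zero with variance $s$. Start on the curve $\vartheta_1\vartheta_2=1$, and let $v$ be tangent to it. Proposition \ref{prop:fisher} applies, and the nonzero eigenvalue is $\lambda=\|\theta_0\|^2$.

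Let $k=2$, and let $\xi,\xi'$ be the mean labels of the two batches. Substituting into \eqref{eq:sgd} gives
\[
\langle v,\theta_2-\theta_0\rangle=\langle v,\theta_0\rangle\big(\eta^2\xi\xi'-\eta^3\lambda\xi^2-\eta^4\xi^3\big).
\]
Without replacement, $\xi'=-\xi$ and $\E\xi^2=s/(n-1)$. For $\theta^\iid$ and $\theta^\ib$ the two means are independent, with variances $2s/n$ and $s/(n-1)$ respectively. To leading order in $1/n$, the mean of $\theta_2^\wo$ therefore differs from those of $\theta_2^\iid$, $\theta_2^\ib$ and $\bar\theta_2$, along $v$, by $-\langle v,\theta_0\rangle s\eta^2/n$ times
\[
1-\eta\lambda,\qquad 1,\qquad 1+\eta\lambda .
\]
These factors agree with Proposition \ref{prop:fisher}. The weighted trace alone gives $1$ in all three cases. The discrepancy persists as $s\to0$, so small gradients do not suffice for the multiplicative error stated in \cite[Theorems 2 and 3]{ben}. The error discussion of that paper anticipates that third-derivative terms may have to be added.

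\section{The Nature of the Effect}\label{sec:nature}

A run reads $m=Tb$ data points. We call their positions \emph{slots}, so that $f(\theta_T)$ is a function $F:D^m\to\R$. For $x,y\in D$, let $\dd_i^{xy}F$ be the value of $F$ with $x$ in slot $i$, minus its value with $y$ in slot $i$.

\begin{proposition}[Exact comparison]\label{prop:id}
Divide the slots into groups $I_e$, and let $D_e\subseteq D$ satisfy $|D_e|\ge|I_e|$. Let $Z$ fill each $I_e$ from $D_e$ without replacement, and let $Z'$ do so with replacement, all independently. Let $Z^\rho$ take each slot independently from $Z$ with probability $\rho$, and from $Z'$ otherwise. For every $F$,
\[
\E F(Z)-\E F(Z')=-\sum_e\frac1{|D_e|}\sum_{\substack{i,j\in I_e\\ i<j}}\int_0^1\rho\;\E\Big[\big(\dd_i^{Z_iZ_j}\dd_j^{Z_iZ_j}F\big)(Z^\rho)\Big]\,d\rho .
\]
\end{proposition}

The whole effect thus comes from the interaction between two uses of the same point in one epoch. For SGD there are two such interactions. The first use moves the parameters at which the second gradient is evaluated, which gives the first term of $R_t$. The two displacements also meet later through $\nabla^3L$, which gives the second term. The identity assumes nothing about $F$, so it also holds for ReLU networks and for other optimizers.

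\section{Conclusions and Limitations}\label{sec:end}

In expectation, reshuffling acts on SGD as a jackknife. The leading effect is a step on the regularizer \eqref{eq:R}, and this description remains valid far from the starting point and over many epochs.

Our bounds are informative when $\gamma^2\ll n$. Beyond that range we have only Proposition \ref{prop:id}, while \cite{xliu} reaches $\gamma^2\asymp n$ for quadratics. The constants depend on $K$, so long unstable stretches of training are not covered in a useful way. Theorem \ref{thm:reg} uses five derivatives, whereas \cite{ben} assumes three. Finally, the results concern expectations and do not describe individual runs.

\appendix

\section{Dealing with Expectations}

In this appendix $F:D^m\to\R$ is arbitrary.

\subsection{Proof of Proposition \ref{prop:id}}

Add unused slots so that $|I_e|=|D_e|$. For $i\in I_e$, let $\mathsf M_i$ average slot $i$ over $D_e$, and put $\mathsf T_i=\rho\,\mathrm{Id}+(1-\rho)\mathsf M_i$. Then $\E F(Z^\rho)=\E(\prod_i\mathsf T_iF)(Z)$, so
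\[
\frac{d}{d\rho}\E F(Z^\rho)=\sum_i\E(G_i-\mathsf M_iG_i)(Z),\qquad G_i=\prod_{l\ne i}\mathsf T_lF .
\]
The points $Z_j$, $j\in I_e$, enumerate $D_e$. Write $G_{ij}(x,y)$ for $G_i(Z)$ with slots $i,j$ set to $x,y$. Then
\[
(G_i-\mathsf M_iG_i)(Z)=\frac1{|D_e|}\sum_{j\in I_e\setminus\{i\}}\big[G_{ij}(Z_i,Z_j)-G_{ij}(Z_j,Z_j)\big].
\]
Exchanging $Z_i$ and $Z_j$ preserves the law of $Z$. Averaging each bracket with its exchanged version shows that its expectation is $-\frac12\E(\dd_i^{Z_iZ_j}\dd_j^{Z_iZ_j}G_i)(Z)$. This vanishes if either slot is unused. Finally, $\dd_j^{xy}\mathsf T_j=\rho\,\dd_j^{xy}$, and each unordered pair occurs twice. Integrating over $\rho\in[0,1]$ gives the identity. \qed

\subsection{The Main Lemma}

From now on the groups are either the epochs or the single steps. The second choice is needed only for $\theta^\ib$. A sum over $i\sim j$ runs over unordered pairs of distinct slots in the same group.

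Let $UF$ be the mean of $F$ when the groups are filled independently, without replacement from $D$. Let $W_NF$ be its mean when each group independently picks a uniform $N$-subset of $D$ and samples from it with replacement. Thus $W_n$ is independent sampling from the uniform law $\mu$ on $D$.

Call a law on $D$ \emph{near-uniform} if its total variation distance from $\mu$ is at most $q/n$. Mixtures of such laws are near-uniform, and so is the uniform law on $D\setminus A$ when $|A|\le q$.

A \emph{hybrid sample} is built independently in each group, as follows. A fixed set of slots is filled without replacement from $D\setminus A$, for a fixed $A$ with $|A|\le q$. The other slots are independent and near-uniform. For a set $S$ of slots, write $\dd_S=\prod_{i\in S}\dd_i^{x_iy_i}$, and define
\[
[F]_s=\sum_{|S|=s}\sup\big|\E\,\dd_SF(Y)\big|,
\]
where the supremum is over the points $x_i,y_i$ and over hybrid samples $Y$.

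We also use the Hoeffding decomposition
\[
F=\sum_SF_S,\qquad F_S=\prod_{i\in S}(\mathrm{Id}-\mathsf M_i)\prod_{i\notin S}\mathsf M_i\,F,
\]
where $\mathsf M_i$ now averages over $D$. The function $F_S$ depends only on the slots in $S$, and has mean zero in each of them. It is an average of quantities $W_n\dd_SF$, so
\begin{equation}\label{eq:hoef}
\sum_{|S|=s}\|F_S\|_\infty\le[F]_s .
\end{equation}

\begin{lemma}\label{lem:main}
Let $q=2r+3$ and $n\ge4q$. Put $w_j=\frac{(-1)^j(n-j)^r}{j!(r-j)!}$ and $\mathcal N=\sum_{s=2}^{2r+2}[F]_s$. Then
\begin{equation}\label{eq:main}
\Big|UF-\sum_{j=0}^rw_jW_{n-j}F\Big|\le C\mathcal N n^{-r-1}.
\end{equation}
For $r=1$ we also have
\begin{equation}\label{eq:pair}
\Big|UF-W_nF+\frac1{n-1}\sum_{i\sim j}\E_zF_{\{i,j\}}(z,z)\Big|\le C\mathcal Nn^{-2}.
\end{equation}
\end{lemma}

\begin{proof}
For $r=0$, use Proposition \ref{prop:id}. Given $Z_i$, $Z_j$ and the set of slots taken from $Z$, the remaining slots form a hybrid sample, so \eqref{eq:main} follows.

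Now let $r\ge1$ and $G=\sum_{|S|>2r}F_S$. Then $\dd_SG=\dd_SF$ for $|S|>2r$, and $W_n\dd_SG=0$ for $|S|\le2r$.

\emph{Step 1: functions of few slots.}
Let $\Phi$ depend on $s\le q$ slots, of which $s_e$ lie in group $e$. Condition on which slots coincide within each group. Under $W_N$, a pattern with $l_e$ distinct values in group $e$ has probability
\[
\prod_e\frac{N(N-1)\cdots(N-l_e+1)}{N^{s_e}} .
\]
Given the pattern, the distinct values in each group are a sample without replacement from $D$, whatever $N$ is. Hence $W_N\Phi$ is a polynomial in $1/N$ of degree at most $\max(s-1,0)$. Its coefficients are bounded by $C\|\Phi\|_\infty$, and its constant term is $U\Phi$.

The $w_j$ are the Lagrange weights for evaluation at $0$ from the nodes $1/(n-j)$, $0\le j\le r$. The interpolation remainder therefore gives
\[
\Big|U\Phi-\sum_jw_jW_{n-j}\Phi\Big|\le C\|\Phi\|_\infty n^{-r-1},
\]
with no error if $s\le1$. By \eqref{eq:hoef}, the contribution of $F-G$ to \eqref{eq:main} is at most $C\mathcal Nn^{-r-1}$.

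\emph{Step 2: the remainder under product laws.}
Let $|S|=s\le2r$, and let the $p_i$ be near-uniform laws. Let $\psi(\lambda)$ be the mean of $\dd_SG$ under the product of the laws $\mu+\lambda(p_i-\mu)$. Each $p_i-\mu$ is a mixture of measures $\delta_x-\delta_y$, multiplied by a number at most $q/n$. So each derivative of $\psi$ adds a difference in a new slot, with a factor at most $q/n$.

In particular, the derivatives of order less than $j=2r+1-s$ vanish at $0$. Taylor's theorem gives
\[
|\psi(1)|\le(q/n)^j\sum_{S'\supset S,\ |S'|=2r+1}\sup|\E\,\dd_{S'}F(Y)|.
\]
Writing $\sup'$ for the supremum restricted to products of near-uniform laws, we obtain
\begin{equation}\label{eq:prod}
\sum_{|S|=s}{\sup}'\,|\E\,\dd_SG|\le Cn^{-(2r+1-s)}[F]_{2r+1}.
\end{equation}
Each $W_{n-j}$ is a mixture of such products, and $|w_j|\le n^r$. The case $s=0$ thus gives $|\sum_jw_jW_{n-j}G|\le C\mathcal Nn^{-r-1}$.

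\emph{Step 3: the remainder without replacement.}
A \emph{term of depth $l$} is a quantity $\E\,\dd_SG(Y)$ with $|S|=2l$, where $Y$ is built as follows. In group $e$, draw $Z$ on the slots $I_e\setminus S$ without replacement from $D\setminus A_e$, for a fixed set with $|A_e|=|S\cap I_e|$. Keep each slot independently with some probability $\lambda$, and otherwise redraw it from a near-uniform law $p_e$. The number $UG$ is a term of depth $0$.

Given a term of depth $l\le r$, apply Proposition \ref{prop:id} to the function $Z\mapsto\E[\dd_SG(Y)\mid Z]$, with populations $D\setminus A_e$. The with-replacement side is the mean of $\dd_SG$ under a product of near-uniform laws.

In the summand of a pair $i,j\in I_e\setminus S$, condition on $Z_i,Z_j$ and add these two points to $A_e$. The two new differences pass through the redrawing with a factor $\lambda^2$. On the other slots, the two rounds of redrawing combine into one, which keeps a slot with probability $\lambda\rho$ and otherwise uses a near-uniform law. So this summand is an average of terms of depth $l+1$ on $S\cup\{i,j\}$, with a coefficient of modulus at most $2/n$.

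Repeat this $r+1$ times. Each set $S$ is reached by at most $C$ sequences of pairs. Given the kept slots, the sample in a term of depth $r+1$ is hybrid. By \eqref{eq:prod},
\[
|UG|\le C\sum_{l=0}^rn^{-l}\,n^{-(2r+1-2l)}[F]_{2r+1}+Cn^{-r-1}[F]_{2r+2}\le C\mathcal Nn^{-r-1}.
\]
This proves \eqref{eq:main}.

For \eqref{eq:pair}, note that $F_\emptyset=W_nF$ and $UF_{\{i\}}=0$. If $i,j$ lie in different groups, then $UF_{\{i,j\}}=0$. Otherwise $UF_{\{i,j\}}=-\E_zF_{\{i,j\}}(z,z)/(n-1)$, because $F_{\{i,j\}}$ sums to zero over $D^2$. The bound on $UG$ completes the proof.
\end{proof}

\section{Size of the Differences}\label{app:size}

We now bound $[F]_s$ for $F=f(\theta_T)$. Replace $\theta$ by $\theta/\varrho$, the losses by $\tau\varrho^{-2}L(\varrho\,\cdot,z)$, the function $f$ by $f(\varrho\,\cdot)$, and $\eta$ by $\eta/\tau$. This preserves the runs and the numbers $\gamma,h,\varepsilon$. For the rest of the proofs we may thus assume
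\[
\varrho=\tau=1,\qquad\sigma=\gamma,\qquad\eta\le1,\qquad h=\eta/b .
\]

Let $t_i$ be the step that reads slot $i$. A \emph{configuration} $\nu$ places a probability vector $\nu_i$ on $D$ in each slot. Its run is
\[
\theta_{t+1}=\theta_t-h\sum_{i:\,t_i=t}\nabla L(\theta_t,\nu_i),
\]
where $L(\cdot,\nu_i)$ and $g_{\nu_i}$ are defined by linearity. This extends $F$ to configurations. A slot with $\nu_i=\mu$ is \emph{blank}. The all-blank configuration $\bar\mu$ gives GD. We write $\partial_i$ for a derivative in slot $i$ along a difference of two probability vectors.

\subsection{Derivatives of a Stable Run}

Call a configuration \emph{regular} if its run stays in $\Omega$ and $\|\partial\theta_t/\partial\theta_s\|\le4Ke^{-\eta(t-s)/4}$ for all $s\le t\le T$. Under (B) every configuration is regular, by convexity. Put $\omega_i=he^{-\eta(T-t_i)/(4q)}$. Then $\omega_i\le h$ and $\sum_i\omega_i\le C$.

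\begin{lemma}\label{lem:der}
At a regular configuration, for $1\le s<q$ and any slots $i_1,\dots,i_s$, possibly repeated,
\[
|\partial_{i_1}\cdots\partial_{i_s}F|\le C\gamma^s\omega_{i_1}\cdots\omega_{i_s}.
\]
\end{lemma}

\begin{proof}
For nonempty $S\subseteq\{1,\dots,s\}$, let $\Theta_t^S=(\prod_{l\in S}\partial_{i_l})\theta_t$. Let $t^-$ and $t^+$ be the least and greatest of the times $t_{i_l}$, $l\in S$. Clearly $\Theta^S_t=0$ for $t\le t^+$. We show by induction on $|S|$ that
\begin{equation}\label{eq:Theta}
\|\Theta^S_t\|\le C(\gamma h)^{|S|}e^{-\eta(t-t^-)/4}.
\end{equation}
The update is affine in $\nu$. By the chain rule, $\Theta^S_{u+1}$ is the one-step Jacobian applied to $\Theta^S_u$, plus at most $C$ forcing terms of two kinds.

A term of the first kind is $-\eta$ times an average of tensors $\nabla^{j+1}L(\theta_u,z)$, applied to $\Theta_u^{S_1},\dots,\Theta_u^{S_j}$. Here the sets $S_1,\dots,S_j$ partition $S$ and $j\ge2$. The term vanishes unless $u>t^+$. One block contains the earliest index, and there is at least one other block. Its norm is therefore at most
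\[
C\eta(\gamma h)^{|S|}e^{-\eta(u-t^-)/4}e^{-\eta(u-t^+)/4}.
\]

A term of the second kind arises when some $l\in S$ with $t_{i_l}=u$ differentiates the weight $\nu_{i_l}$. It is $h$ times a tensor of norm at most $2\gamma$, applied to the $\Theta_u^{S_p}$ for a partition of $S\setminus\{l\}$, which is empty if $|S|=1$. It vanishes unless $u=t^+$, and its norm is at most $C(\gamma h)^{|S|}e^{-\eta(u-t^-)/4}$.

Propagating a forcing term to time $t$ costs a factor $Ce^{-\eta(t-u)/4}$. Since $\sum_{u>t^+}\eta e^{-\eta(u-t^+)/4}\le C$, we obtain \eqref{eq:Theta}. The chain rule for $f$ then gives the bound $C(\gamma h)^se^{-\eta(T-\min_lt_{i_l})/4}$, which implies the lemma.
\end{proof}

\subsection{From the Stability of GD to That of SGD}

Assume (G). For a configuration $\nu$, define the noise along the GD trajectory by
\[
\xi_t=h\sum_{t_i=t}g_{\nu_i}(\bar\theta_t),\qquad E_t=h\sum_{t_i=t}\nabla g_{\nu_i}(\bar\theta_t).
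\]
Let $Q_{s,t}=(J_{t-1}-E_{t-1})\cdots(J_s-E_s)$, and let $y_{t+1}=(J_t-E_t)y_t-\xi_t$ with $y_0=0$. With $\kappa=1/(48K)$, call $\nu$ \emph{good} if
\begin{equation}\label{eq:good}
\|Q_{s,t}\|\le2Ke^{-\eta(t-s)/2}\quad\text{and}\quad\|y_t\|\le\kappa\qquad(s\le t\le T).
\end{equation}
The configuration $\bar\mu$ is good.

\begin{lemma}\label{lem:good}
A configuration that differs from a good one in at most $q$ slots is regular.
\end{lemma}

\begin{proof}
Let $E_t,\xi_t,Q_{s,t},y_t$ belong to the good configuration. Let $\theta_t$ be the modified run, $\delta_t=\theta_t-\bar\theta_t$, and $m_t$ the number of modified slots in step $t$. Since $\gamma h\le\varepsilon$, a small $c_0$ ensures $4Kq\gamma h\le\kappa$.

As long as $\|\delta_t\|\le3\kappa$, Taylor's theorem gives
\[
\delta_{t+1}=(J_t-E_t)\delta_t-\xi_t+\zeta_t,\qquad\|\zeta_t\|\le\tfrac{\eta}{2}\|\delta_t\|^2+2\gamma hm_t .
\]
Hence $\delta_t=y_t+\sum_{s<t}Q_{s+1,t}\zeta_s$. Using $\sum_{j\ge0}\eta e^{-\eta j/2}\le3$, induction on $t$ yields
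\[
\|\delta_t\|\le\kappa+27K\kappa^2+4Kq\gamma h\le3\kappa .
\]
So the run stays in $\Omega$. Its one-step Jacobian differs from $J_t-E_t$ by at most $3\kappa\eta+2\gamma hm_t$. Expanding the product of the Jacobians in these differences gives
\[
\Big\|\frac{\partial\theta_t}{\partial\theta_s}\Big\|\le2Ke^{-\eta(t-s)/2}\prod_{u=s}^{t-1}\big(1+4K(3\kappa\eta+2\gamma hm_u)\big)\le4Ke^{-\eta(t-s)/4}.\qedhere
\]
\end{proof}

Put $\varepsilon_0=\gamma^2(1/n+h)$, so that $\varepsilon_0\le\min(\varepsilon,2\gamma^2)$. Let $p_{\rm bad}$ be the supremum of the probability that a hybrid sample is not good, where we also allow any fixed set of its independent slots to be blank. Under (B), we call every configuration good and set $p_{\rm bad}=0$, so that $M$ plays no role.

\begin{lemma}\label{lem:prob}
We have $m^qMp_{\rm bad}\le C\min(1,\varepsilon_0)^q$.
\end{lemma}

\begin{proof}
Assume (G). We use the matrix Azuma inequality \cite[Theorem 7.1, applied to the Hermitian dilation]{tropp}. It states that if $d_1\times d_2$ martingale differences satisfy $\|X_i\|\le\alpha_i$ for constants $\alpha_i$, then $\|\sum_iX_i\|\le(8\ell\sum_i\alpha_i^2)^{1/2}$ with probability at least $1-(d_1+d_2)e^{-\ell}$. Fix $\ell\ge1$ and reveal the slots in order.

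\emph{Conditional means.}
The $d\times(d+1)$ matrix $Y_i(z)=[\nabla g_z(\bar\theta_{t_i}),\,g_z(\bar\theta_{t_i})]$ has norm at most $2\gamma$ and mean zero under $\mu$. Let $\beta_i$ be the norm of its conditional mean at slot $i$, given the earlier slots. For a blank or independent slot, $\beta_i\le C\gamma/n$.

For a slot filled without replacement, the conditional mean is the average of $Y_i$ over the unused points. These form a uniform subset of $D\setminus A$ of a deterministic size $n_i\ge1$. The Doob martingale of the sum over this subset has $n_i$ increments of norm at most $4\gamma$. The average of $Y_i$ over $D\setminus A$ has norm at most $C\gamma/n$. Hence, outside an event of probability $3dme^{-\ell}$, all these slots satisfy $\beta_i\le C\gamma\sqrt{\ell/n_i}$.

It follows that any $w$ consecutive slots satisfy
\[
\sum_i\beta_i\le C\gamma\sqrt\ell\,\big(\sqrt w+w/\sqrt n\big).
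\]
Indeed, if the groups are epochs, the window meets at most $w/n+2$ of them. Within each, the $n_i$ are distinct positive integers, so $\sum n_i^{-1/2}\le2\sqrt{\min(w,n)}$. If the groups are single steps and $k\ge2$, then every $n_i\ge n/4$. Now take windows of $w=b\lceil1/\eta\rceil\le2/h$ slots and sum a geometric series. This gives
\begin{equation}\label{eq:drift}
h\sum_{t_i<t}e^{-\eta(t-t_i)/2}\beta_i\le C\sqrt{\ell\varepsilon_0}\qquad(t\le T).
\end{equation}

\emph{Martingale parts.}
By variation of constants,
\begin{align*}
Q_{s,t}-P_{s,t}&=-h\sum_{s\le t_i<t}P_{t_i+1,t}\,\nabla g_{\nu_i}(\bar\theta_{t_i})\,Q_{s,t_i},\\
y_t&=-h\sum_{t_i<t}P_{t_i+1,t}\big(\nabla g_{\nu_i}(\bar\theta_{t_i})\,y_{t_i}+g_{\nu_i}(\bar\theta_{t_i})\big).
\end{align*}
Multiply the first sum by $e^{\eta(t-s)/2}$. In both sums, multiply term $i$ by the indicator that \eqref{eq:good} holds up to time $t_i$. This indicator, $Q_{s,t_i}$ and $y_{t_i}$ are all determined by earlier slots. The resulting term has norm at most $Ch\gamma e^{-\eta(t-t_i)/2}$, and its conditional mean has norm at most $Ch\beta_ie^{-\eta(t-t_i)/2}$.

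The squares of the first bounds sum to at most $C\gamma^2h$. Apply the Azuma inequality to the centered terms, use \eqref{eq:drift} for the means, and take a union bound over $s,t$. Outside an event of probability $Cdm^2e^{-\ell}$, all the modified sums have norm at most $C_1\sqrt{\ell\varepsilon_0}$, with $C_1=C_1(K,q)$.

Choose $\ell=\kappa^2/(C_1^2\varepsilon_0)$, which is at least $1$ for small $c_0$. Induction on $t$ shows that all the indicators equal one and that \eqref{eq:good} holds. Finally, $\varepsilon_0\log(2Mdm)\le c_0$, so for small $c_0$ we have $\varepsilon_0\le1$ and
\[
m^qMp_{\rm bad}\le C(2Mdm)^{q+2}e^{-\ell}\le Ce^{-\ell/2}\le C\varepsilon_0^q .\qedhere
\]
\end{proof}

\begin{corollary}\label{cor}
In Setting \ref{set}, $[F]_s\le C\gamma^s$ for $1\le s<q$.
\end{corollary}

\begin{proof}
If the sample is good, $\dd_SF$ is the integral of $(\prod_{i\in S}\partial_i)F$ over a unit cube of configurations. These are regular, by Lemma \ref{lem:good} or by (B). Lemma \ref{lem:der} then gives $|\dd_SF|\le C\gamma^s\prod_{i\in S}\omega_i$. If the sample is not good, $|\dd_SF|\le2^sM$. Summing over $S$, we get $[F]_s\le C\gamma^s+Cm^sMp_{\rm bad}$. By Lemma \ref{lem:prob}, the last term is at most $C\min(1,2\gamma^2)^q\le C\gamma^s$.
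\end{proof}

\section{Proof of Theorem \ref{thm:jack}}

Take the epochs as groups. Then $UF=\E f(\theta_T^\wo)$ and $W_{n-j}F=\E f(\theta_T^{[j]})$. Corollary \ref{cor} gives $\mathcal N\le C\gamma^2(1+\gamma)^{2r}$, and the bound follows from Lemma \ref{lem:main}.

For optimality, fix $\gamma\ge1$ and let $n\to\infty$ through multiples of $(2r+2)!$. Label half of the points $z=1$ and half $z=-1$. Take $d=b=1$, $T=n$, $\eta=1/n$, $\theta_0=0$, and
\[
L(\theta,z)=\gamma z\theta,\qquad f(\theta)=\theta^{2r+2}/(2r+2)! .
\]
For large $n$, (G) holds with $\tau=\varrho=1$, $K=e$ and $M=\gamma^{2r+2}$. The output is $-\gamma\bar Z$, where $\bar Z$ is the sample mean, so $UF=0$.

The function $F$ is a sum of functions of at most $2r+2$ slots. By Step 1 of Lemma \ref{lem:main}, there is a polynomial $\Pi_n$ of degree at most $2r+1$ with $\Pi_n(n/N)=n^{r+1}W_NF$ and $\Pi_n(0)=0$.

Let $N=n/y$ with $y\in\{1,\dots,2r+2\}$. By the central limit theorems for hypergeometric and binomial variables, $\sqrt n\,\bar Z$ tends to a centered Gaussian of variance $y$. The choice of the subset contributes $y-1$, and the resampling contributes $1$. All moments converge, by Hoeffding's inequality. Thus
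\[
\Pi_n(y)\to\alpha y^{r+1},\qquad\alpha=\frac{(\gamma^2/2)^{r+1}}{(r+1)!},
\]
at $2r+2$ points, and hence coefficient by coefficient. With $y_j=n/(n-j)\to1$, the interpolation remainder, written with a divided difference, is
\[
n^{r+1}\Big(UF-\sum_jw_jW_{n-j}F\Big)=\Pi_n[0,y_0,\dots,y_r]\prod_{j=0}^r(-y_j)\longrightarrow(-1)^{r+1}\alpha .
\]
This is the stated asymptotic. \qed

\section{Proof of Theorem \ref{thm:reg}}

\subsection{(Step 1) Reduction to Pairs}

Let $x,y$ be independent uniform points of $D$. Since $F_{\{i,j\}}$ has mean zero in each slot, $\E_zF_{\{i,j\}}(z,z)=\frac12\E_{x,y}W_n\dd_i^{xy}\dd_j^{xy}F$. Replacing $1/(n-1)$ by $1/n$ in \eqref{eq:pair} costs at most $C[F]_2/n^2$. Corollary \ref{cor} therefore gives
\begin{equation}\label{eq:s1}
UF-W_nF=-\frac1{2n}\sum_{i\sim j}\E_{x,y}W_n\dd_i^{xy}\dd_j^{xy}F+O(\varepsilon\gamma^2/n).
\end{equation}

\subsection{(Step 2) Removing the Noise of the Other Slots}

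We use Lindeberg's replacement argument. Let $Z^{(l)}$ have independent uniform points in the first $l$ slots and blanks in the others. Suppose that $|\Phi|\le4M$ on configurations made of points and blanks. Suppose also that, for every $l$, $|\partial_l^2\Phi|\le\alpha\omega_l^2$ at configurations that differ from a good one only in slot $l$.

Given a good $Z^{(l-1)}$, expand $\Phi(Z^{(l)})$ in slot $l$ around $\mu$. The linear term has mean zero, and the remainder is at most $\alpha\omega_l^2$. Summing, and using $\sum_l\omega_l^2\le Ch$, we get
\begin{equation}\label{eq:lind}
|\E\Phi(Z^{(l)})-\Phi(\bar\mu)|\le C(\alpha h+mMp_{\rm bad})\qquad(0\le l\le m).
\end{equation}
By Lemmas \ref{lem:der} and \ref{lem:good}, this applies to $\Phi=\dd_i^{xy}\dd_j^{xy}F$ with $\alpha=C\gamma^4\omega_i\omega_j$.

Let $\Xi_{ij}=\E_z\,\partial_i\partial_jF(\bar\mu)$, with both derivatives along $\delta_z-\mu$. Write the double difference at $\bar\mu$ as an integral over a square. Bilinearity and the third-order bound of Lemma \ref{lem:der} give
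\[
\tfrac12\E_{x,y}\dd_i^{xy}\dd_j^{xy}F(\bar\mu)=\Xi_{ij}+O(\gamma^3h\,\omega_i\omega_j).
\]
Moreover $\sum_i|\Xi_{ii}|\le C\gamma^2h$, so we may add the diagonal terms. The total cost in \eqref{eq:s1} is at most
\[
\frac Cn\big((\gamma^2+\gamma^3+\gamma^4)h+m^3Mp_{\rm bad}\big)\le C\varepsilon\gamma^2/n,
\]
by Lemma \ref{lem:prob} and $\varepsilon_0^2\le2\gamma^2\varepsilon$. We conclude that
\begin{equation}\label{eq:s2}
UF-W_nF=-\frac1{2n}\sum_e\sum_{i,j\in I_e}\Xi_{ij}+O(\varepsilon\gamma^2/n).
\end{equation}

\subsection{(Step 3) Identifying the Regularizer}

Place $\mu+\lambda(\delta_z-\mu)$ in every slot of group $e$, and leave the other slots blank. The inner sum in \eqref{eq:s2} is the average over $z$ of the second derivative of $F$ in $\lambda$ at $0$. Denote these derivatives by dots. Differentiating the update gives $\dot\theta_t=-u_t^e(z)$ and
\[
\ddot\theta_{t+1}=J_t\ddot\theta_t+2\eta\,\mathbf 1_{\{e(t)=e\}}\nabla g_z(\bar\theta_t)\,u^e_t(z)-\eta\,\nabla^3L(\bar\theta_t)\big[u^e_t(z),u^e_t(z)\big].
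\]
The matrix $\nabla g_z$ is symmetric. So the forcing, averaged over $z$ and summed over $e$, equals $2\eta\nabla R_t(\bar\theta_t)$ with $\chi=0$. Hence $-\frac1{2n}\sum_e\E_z\ddot\theta_t=\Delta_t$. Since
\[
\ddot F=\langle\nabla f,\ddot\theta_T\rangle+\nabla^2f[\dot\theta_T,\dot\theta_T],
\]
taking the epochs as groups in \eqref{eq:s2} proves the theorem for $\theta^\iid$.

\subsection{(Step 4) The Other Two Algorithms}

Take the single steps as groups, so that $UF=\E f(\theta_T^\ib)$. In Step 3 the influence of the current group is now zero, and the covariances of the influences sum to $b\Gamma_t$. Subtracting the resulting formula from the one for epochs proves the case $\chi=b$.

For GD, let $\Phi_l=\E_zF|_{\nu_l=\delta_z}-F|_{\nu_l=\mu}$. Telescoping gives
\[
W_nF-F(\bar\mu)=\sum_l\E\Phi_l(Z^{(l-1)}).
\]
Wherever the configurations involved are regular, Taylor's formula gives
\[
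\Phi_l=\E_z\int_0^1(1-\lambda)\,\partial_l^2F\big|_{\nu_l=\mu+\lambda(\delta_z-\mu)}\,d\lambda .
\]
So \eqref{eq:lind} applies to $\Phi_l$ with $\alpha=C\gamma^4\omega_l^2$, and $\Phi_l(\bar\mu)=\frac12\Xi_{ll}+O(\gamma^3\omega_l^3)$. Therefore
\[
W_nF-F(\bar\mu)=\frac12\sum_l\Xi_{ll}+O\big((\gamma^3+\gamma^4)h^2+\varepsilon_0^2\big)=\frac12\sum_l\Xi_{ll}+O(\varepsilon\varepsilon_0).
\]
When only slot $l$ is perturbed, $\dot\theta_t=-hP_{t_l+1,t}\,g_z(\bar\theta_{t_l})$ for $t>t_l$, and it is zero before. Thus $\sum_l\E_z\dot\theta_t\dot\theta_t^\top=\Gamma_t$. Also $\ddot\theta_{t+1}=J_t\ddot\theta_t-\eta\nabla^3L[\dot\theta_t,\dot\theta_t]$. It follows that adding $\frac12\sum_l\Xi_{ll}$ to the formula for $\chi=0$ replaces $V_t$ by $V_t-n\Gamma_t$ throughout. This proves the case $\chi=n$. \qed

\section{Proofs at Stationary Points}

\paragraph{Proof of Proposition \ref{prop:stat}.}
GD stays at $\theta_0$, so $u_t(z)=\phi_t(H)g_z$ during the first epoch. This gives the formula for $V_t$. For any direction $v$ it also gives
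\begin{equation}\label{eq:dR}
\partial_vR_t=\tfrac12\tr\big(\phi_t(H)\,\partial_v\Sigma\big)-\tfrac12\tr\big(V_t\,\partial_v\nabla^2L\big).
\end{equation}
Substituting into $\Delta_k=-\frac\eta n\sum_{t<k}(I-\eta H)^{k-1-t}\nabla R_t$ proves \eqref{eq:stat}.

Next, $\frac{2k}{\eta}S_{ij}=\sum_{p+l\le k-2}a_i^pa_j^l$ is the second divided difference of $x^k$ at $1,a_i,a_j$. Expanding $x^k$ in powers of $x-1$ gives the second expression for $S_{ij}$. The sum has $\binom k2$ terms, each of modulus at most one when $|a_i|,|a_j|\le1$. Hence $|S_{ij}|\le c/4$. \qed

\paragraph{Proof of Proposition \ref{prop:tic}.}
Use the units of Appendix \ref{app:size}, and put $J=I-\eta H$. The assumption gives $H\succeq\frac12I$. Let $u_*(z)=H^{-1}g_z$, so that $\|u_*(z)\|\le2\gamma$. Differentiating the inverse Hessian shows that
\[
\mathcal G:=\tfrac12\nabla\tr\big((\nabla^2L)^{-1}\Sigma\big)=\E_z\big[\nabla g_z\,u_*(z)-\tfrac12\nabla^3L[u_*(z),u_*(z)]\big].
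\]
Suppose that step $t$ comes $j$ steps after the last reshuffle. Then
\[
u_t^{e(t)}=(I-J^j)u_*,\qquad\sum_{e<e(t)}\|u^e_t(z)\|\le\eta\gamma\sum_{l\ge j}e^{-\eta l}\le2\gamma e^{-\eta j}.
\]
Thus $\nabla R_t=\mathcal G+O(\gamma^2e^{-\eta j})$. Since $\eta\sum_{t<T}J^{T-1-t}=H^{-1}(I-J^T)$, summing epoch by epoch gives
\[
\Big\|\Delta_T+\frac1nH^{-1}\mathcal G\Big\|\le\frac{C\gamma^2}{n}\Big(e^{-c}+\sum_{l\ge1}ce^{-lc}\Big)\le\frac{C\gamma^2}{n}e^{-c/2},
\]
where we used $c/(e^c-1)\le e^{-c/2}$. \qed

\paragraph{Proof of Proposition \ref{prop:fisher}.}
Since $Hv=0$, we have $\langle v,\Delta_k\rangle=-\frac\eta n\sum_{t<k}\partial_vR_t$. Since $\Sigma=sH$,
\[
V_t=sH\Big(\phi_t(H)^2-\frac{\chi}{b}\,\eta^2\sum_{l<t}(I-\eta H)^{2l}\Big).
\]
Insert this and $\partial_v\Sigma=s\,\partial_v\nabla^2L$ into \eqref{eq:dR}. The identity $1-\lambda\phi_t(\lambda)=a^t$ gives the formula for $w$. For $\chi=0$ it reads $w(\lambda)=\lambda^{-1}\sum_{t<k}(a^t-a^{2t})$, and summing the two geometric series gives the closed form. \qed

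\end{document}
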